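# The minimax error of noisy matrix completion from an arbitrary sampling pattern

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a bounded low-rank matrix can be estimated from noisy entries on a fixed sampling pattern, when the error is weighted by a rank-one matrix. For every pattern, every such weight and every noise level, the minimax risk equals an explicit combinatorial quantity, up to a factor depending only on the rank. No randomness, density or spectral gap is assumed, and no logarithm of the dimension is lost.

The formula comes from a more general principle. Completing a rank-$r$ matrix is no harder, in the worst case, than completing a rank-$2r$ matrix that is known in advance except for the signs of its rows, or of its columns. This holds up to a factor that is polynomial in $r$, logarithmic in the signal-to-noise ratio, and independent of the dimensions. For weights of higher rank a logarithm of the dimension is unavoidable, and we give one estimator that obeys the principle up to logarithms for all weights at once. The estimators are not computationally efficient.

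## 1. INTRODUCTION

Matrix completion asks for an estimate of a low-rank matrix of which only some entries have been seen, usually with noise. When the observed positions are drawn at random, the best possible error is well understood [1–3]. Often, however, the pattern of observations is simply handed to us, and we would like to know what can be learned from that particular pattern.

Most guarantees for fixed patterns are sufficient conditions. Heiman, Schechtman and Shraibman [4] and Bhojanapalli and Jain [5] treat expanders, and Lee and Shraibman [6] give weighted bounds for noiseless data. Foucart, Needell, Plan and Wootters [7] proposed measuring the error with a rank-one weight. They showed that a de-biased projection is accurate under noise if the pattern is close to a rank-one matrix in operator norm.

Their sequel with Pathak [8] asks what error can be expected from a given pattern, and for which rank-one weights it can be made small. The upper and lower bounds in [8] agree, up to logarithms and powers of the rank, when the pattern is drawn at random according to the weight and the noise is comparable to the entries. They do not agree for patterns that are far from rank one.

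Exact answers are known in other settings. Chatterjee [9] characterizes the dense sequences of patterns that allow stable recovery in the limit, and lists sparse and non-asymptotic versions as open problems. Chen, Xi and Yu [10] find the minimax error of each entry of an *additive* matrix on any pattern, and of a rank-one matrix on sufficiently dense or structured patterns.

In this work we find the minimax weighted error for all patterns, all rank-one weights and all fixed ranks. This answers the statistical part of the question in [8]. There is an obvious obstruction to recovery: if each row of a matrix is hidden in the noise on the observed positions, then the signs of the rows cannot be learned. We show that this obstruction and its transpose are the only ones. One consequence is that, for weights with no heavy row or column, every pattern that approximately determines the matrix from exact entries also does so from noisy ones.

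The main difficulty is that noise may imitate a signal on any of exponentially many submatrices, and a union bound over them costs a logarithm of the dimension. For rank-one weights we show that far fewer submatrices matter. The argument adapts the container method of Kleitman and Winston [11] (see [12]), in which a small fingerprint of a set confines the whole set to a small container. Our fingerprints carry real vectors, so we count containers with Warren's theorem [13]. That theorem was used in matrix completion by Srebro, Alon and Jaakkola [14].

### 1.1 Model

Fix $\gamma,\sigma>0$ and put $d=d_1+d_2$. For $k\ge1$ let
$$K_k:=\{X\in\mathbb R^{d_1\times d_2}:\ \operatorname{rank}X\le k,\ \|X\|_\infty\le\gamma\},$$
where $\|X\|_\infty$ is the largest absolute value of an entry. Let $\Omega\subset[d_1]\times[d_2]$ be any sampling pattern. We write $X_\Omega$ for $X$ with its entries outside $\Omega$ set to zero. The unknown matrix $M$ lies in $K_r$, and we observe
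$$Y_\Omega=M_\Omega+Z_\Omega,$$
where $Z$ has independent $N(0,\sigma^2)$ entries.

A *weight* is a matrix $W$ with nonnegative entries. The weighted error and the minimax risk are
$$\|X\|_W^2:=\sum_{i,j}W_{ij}X_{ij}^2=\|W^{(1/2)}\circ X\|_F^2,\qquad \mathcal R_r:=\inf_{\hat M}\sup_{M\in K_r}\mathbb E\|\hat M-M\|_W^2 .$$
Here $\circ$ is the entrywise product and $W^{(t)}$ is the entrywise power. A *rank-one weight* is $W=pq^T$, where $p$ and $q$ have positive entries. It need not be related to $\Omega$.

We write $p(S)=\sum_{i\in S}p_i$ and $q(T)=\sum_{j\in T}q_j$. The sets $\Omega_i=\{j:(i,j)\in\Omega\}$ and $\Omega^j=\{i:(i,j)\in\Omega\}$ are the observed positions in row $i$ and column $j$. A *rectangle* is a nonempty product $S\times T$, and the *energy* of $X$ on it is
$$\mathcal E(X;S,T):=\sum_{(i,j)\in\Omega\cap(S\times T)}X_{ij}^2 .$$
The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

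### 1.2 Two parameters

Call a matrix $G$ *quiet* if every row of $G_\Omega$ has Euclidean norm at most $\sigma$, or if every column does. Our first parameter is
$$\varphi_k:=\max\{\|G\|_W^2:\ G\in K_k\text{ is quiet}\}.$$

The second parameter is combinatorial. For $W=pq^T$, and with the convention $\sigma^2/0=\infty$, let
$$\rho:=\max\left\{\max_{T\subset[d_2]}\,q(T)\sum_i p_i\min\Big(\gamma^2,\frac{\sigma^2}{|\Omega_i\cap T|}\Big),\ \ \max_{S\subset[d_1]}\,p(S)\sum_j q_j\min\Big(\gamma^2,\frac{\sigma^2}{|\Omega^j\cap S|}\Big)\right\}.$$

To read the first term, suppose that $M$ vanishes outside the columns $T$ and that each row is constant on $T$. Averaging the observations in row $i$ estimates that constant with variance $\sigma^2/|\Omega_i\cap T|$, while guessing zero has squared error at most $\gamma^2$. The matrix with entries $\min(\gamma,\sigma|\Omega_i\cap T|^{-1/2})$ for $j\in T$, and zero elsewhere, is quiet. Hence $\rho\le\varphi_1$.

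## 2. MAIN RESULTS

We begin with the obstruction, which is an instance of Assouad's method [15].

**Proposition 2.1 (Lower bound).** *For every pattern and every weight, $\mathcal R_k\ge0.3\,\varphi_k$. The bound is witnessed by a family of matrices that differ only in the signs of their rows, or only in the signs of their columns.*

### 2.1 Penalized projection

As in [7, Section 2.2], we project the data onto the model class in a norm defined by test matrices. Our tests are low-rank matrices restricted to rectangles. We discount them in the manner of model selection [16].

A *penalty of order $k$* assigns to each rectangle a value $\kappa(S,T)\in(0,\infty]$, in such a way that
$$\kappa(S,T)\ge k(|S|+|T|)\qquad\text{and}\qquad\sum_{S,T}e^{-\kappa(S,T)}\le1 .$$
Let $\mathcal A(S,T)$ be the set of matrices of Frobenius norm one that have the form $G_{\Omega\cap(S\times T)}$ with $\operatorname{rank}G\le2r$. Given a penalty of order $2r$, define
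$$\|X\|_\kappa:=\sup_{S,T}\ \sup_{A\in\mathcal A(S,T)}\frac{\langle X,A\rangle}{\sqrt{\kappa(S,T)}},\qquad\hat M_\kappa:=\operatorname*{arg\,min}_{X\in K_r}\|X-Y_\Omega\|_\kappa .$$
An empty supremum is zero, and ties are broken measurably. All three theorems below use this estimator, with different penalties.

**Theorem 2.2 (Rank-one weights).** *Let $\Omega$ be any pattern and $W$ any rank-one weight. There is a penalty $\kappa$ such that, for every $M\in K_r$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$\|\hat M_\kappa-M\|_W^2\le C(1+t)\,r^2\log(2r+\gamma/\sigma)\,\varphi_{2r}.$$
*In particular,*
$$0.3\,\varphi_r\le\mathcal R_r\le C\,r^2\log(2r+\gamma/\sigma)\,\varphi_{2r}.$$

**Remark 1 (Knowing one factor).** If the right factor of $M=UV^T$ is revealed, completion splits into one linear regression per row. If the left factor is revealed, it splits into one regression per column. Proposition 2.1 applies to the harder of these two easier problems. Theorem 2.2 therefore says that having to learn both factors costs only a doubling of the rank and a dimension-free factor.

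A factor $r$ in front of $\varphi_{2r}$ is necessary. Suppose that all entries are observed, $W$ is all ones, $\sigma\le\gamma$ and $r\le\min(d_1,d_2)$. Then $\varphi_{2r}=\sigma^2\max(d_1,d_2)$, while $\mathcal R_r\ge cr\sigma^2\max(d_1,d_2)$ because $r$ rows, or $r$ columns, can be chosen freely. We do not know whether $r^2\log(2r+\gamma/\sigma)$ can be replaced by $r$.

**Remark 2 (Comparison with the spectral parameter).** Let $\lambda=\|W^{(1/2)}-W^{(-1/2)}\circ\mathbf 1_\Omega\|$, where $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. This is the form that the parameter of [7] takes in [8]. Then
$$\varphi_k\le4k^2\gamma^2\lambda^2+2\sigma^2\max(d_1,d_2).$$
To see this, let $G\in K_k$ have quiet rows. The rows with $\sum_jW_{ij}G_{ij}^2<2\sigma^2$ contribute at most $2\sigma^2d_1$. After setting them to zero we have
$$\tfrac12\|G\|_W^2\le\langle W-\mathbf 1_\Omega,\,G\circ G\rangle\le\lambda\|W^{(1/2)}\circ G\circ G\|_*\le\lambda k\gamma\|G\|_W,$$
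since $W^{(1/2)}\circ G\circ G$ has rank at most $k^2$.

Thus $\lambda$ is a computable certificate that $\varphi_k$ is small. Unlike the bound discussed in [7, Remark 2], neither $\varphi_k$ nor $\rho$ can increase when observations are added.

### 2.2 A formula for the risk

For fixed rank, both the doubling of the rank and the logarithm of $\gamma/\sigma$ can be removed.

**Theorem 2.3 (The minimax rate).** *For every pattern $\Omega$, every rank-one weight $W$, and all $\gamma,\sigma>0$ and $r\ge1$,*
$$0.3\,\rho\le\mathcal R_r\le C^r\rho .$$
*Moreover, there is a penalty $\kappa$ such that, for every $M\in K_r$ and $t\ge0$, we have $\|\hat M_\kappa-M\|_W^2\le C^r(1+t)\rho$ with probability at least $1-e^{-t}$.*

The formula limits the harm that noise can do on any pattern. Normalize $p$ and $q$ to be probability vectors. Let $h$ be the largest value of $p(S)q(T)$ over sets with $(S\times T)\cap\Omega=\emptyset$, and let $\eta$ be the largest entry of $p$ or $q$. An error of $\gamma^2h$ is unavoidable even with exact data.

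**Corollary 2.4 (Stability is automatic).** *With $\varepsilon=\min(1,4h+\eta)$,*
$$0.3\max\big(\gamma^2h,\ \min(\gamma^2,\sigma^2)\,\eta\big)\le\mathcal R_r\le C^r\big(\gamma^2h+\sigma^2\varepsilon\log(e/\varepsilon)\big).$$
*Hence, for fixed $r,\gamma,\sigma$, the risk along any sequence of patterns and normalized rank-one weights tends to zero if and only if $h\to0$ and $\eta\to0$.*

This is a counterpart of Chatterjee's criterion [9] for random noise. It is non-asymptotic and applies to arbitrarily sparse patterns.

**Remark 3 (Computation).** We have no polynomial-time algorithm for $\hat M_\kappa$, and the risk itself is hard to approximate. Take $n\times n$ matrices, uniform normalized weights, $\sigma\le\gamma/n$, and a pattern with at least one missing entry. Then $\gamma^2h\le\rho\le\gamma^2h+\sigma^2\le2\gamma^2h$, and $n^2h$ is the number of edges in a largest biclique of the complement of $\Omega$.

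Manurangsi [17, Theorem 3] shows that, under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this number cannot be approximated within $n^{1-\delta}$ in polynomial time, for any $\delta>0$. Under those assumptions, no efficiently computable parameter can take the place of $\rho$ in Theorem 2.3.

### 2.3 All weights at once

If we allow logarithms, the weight may have any rank and need not be known in advance.

**Theorem 2.5 (Arbitrary weights).** *Let $\Omega$ be any pattern and $\kappa(S,T)=(2r+2\log d)(|S|+|T|)$. For every $M\in K_r$ and $t\ge0$, with probability at least $1-e^{-t}$, the following holds simultaneously for all weights $W$:*
$$\|\hat M_\kappa-M\|_W^2\le C(1+t)(r+\log d)(\log d)\,\varphi_{2r}(W).$$

By Proposition 2.1, we may replace $\varphi_{2r}(W)$ by the minimax risk $\mathcal R_{2r}$ for the weight $W$. This estimator uses neither $W$ nor $\sigma$.

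## 3. EXAMPLES

**The spectral bound can be exponentially loose.** Index rows and columns by $[n]^b$, with $b\ge2$ and $n$ even. Observe an entry when its two words agree in some position, and use uniform normalized weights. The top two singular values of $\mathbf 1_\Omega$ are $n^b-(n-1)^b$ and $(n-1)^{b-1}$. For large $n$, the mean squared error guaranteed by [7, Theorem 2.1] is therefore no better than order $\gamma^2/b^2$.

In fact $\rho\to\gamma^24^{-b}$ as $n\to\infty$. Splitting the alphabet in half gives an unobserved rectangle of weight $4^{-b}$. Conversely, given $T$, let $T_a$ be the set of symbols that occur in position $a$ in at least $\sqrt n$ words of $T$. All but $bn^{3/2}$ words of $T$ lie in $\prod_aT_a$. Every row outside $\prod_a([n]\setminus T_a)$ has at least $\sqrt n$ observations in $T$. Hence
$$\rho\le\gamma^2(4^{-b}+bn^{3/2-b})+\sigma^2/\sqrt n .$$

**The logarithm in Corollary 2.4 is needed.** Let the columns be $[n]$, with uniform weights. Take one row for each nonempty $x\subset[n]$, observed exactly on $x$, with weight $1/\big(n\binom n{|x|}\big)$. A set of columns of weight $\beta>0$ is avoided by rows of total weight at most $\frac1n\sum_{s\ge1}(1-\beta)^s\le\frac1{n\beta}$. So $h\le1/n$, and also $\eta=1/n$. For $\sigma\le\gamma$, the choice $T=[n]$ gives $\rho\ge\sigma^2(\log n)/n$.

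**The factor $C^r$ in Theorem 2.3 is needed.** Index rows and columns by the subsets of $[n]$, where $4\mid n$, with uniform normalized weights. Observe $(x,y)$ when $|x\cap y|=n/4$. Frankl and Rödl [18] proved that two families with no such pair satisfy $|S||T|\le(4-c)^n$. Thus $\rho\le\gamma^2(1-c/4)^n+\sigma^2$.

On the other hand, the matrix $\gamma(|x\cap y|-n/4)/n$ lies in $K_{n+1}$ and vanishes on $\Omega$. This gives $\varphi_{n+1}\ge3\gamma^2/(16n)$. For small $\sigma$, the ratio $\mathcal R_{n+1}/\rho$ is exponential in $n$. This is why Theorem 2.2 is stated in terms of $\varphi$.

**The weight must have rank one in Theorem 2.2.** Let $\Omega$ be the off-diagonal of an $n\times n$ matrix, and take $W=I$ and $\gamma=\sigma=1$. Suppose $G\in K_k$ has quiet rows, and let $P$ be the orthogonal projection onto its row space. Each row has squared norm at most $2$, so $G_{ii}^2\le2P_{ii}$. Hence $\varphi_k\le2k$.

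Now let $n$ be large and $s=\lfloor\sqrt n\rfloor$. By the Varshamov–Gilbert bound, there are $e^{cs\log n}$ sets $A\subset[n]$ of size $s$ with pairwise symmetric differences at least $s/2$. Consider the matrices $a\mathbf 1_A\mathbf 1_A^T$, where $a^2$ is a small constant times $(\log n)/s$. The Kullback–Leibler divergences between the resulting observations are at most $s^2a^2$, and the squared $W$-distances are at least $sa^2/2$. Fano's inequality [15] gives $\mathcal R_1\ge c\log n$, although $\varphi_2\le4$.

## 4. PROOFS

### 4.1 Proof of Proposition 2.1

Let $G$ attain $\varphi_k$, say with quiet rows. Multiply its rows by independent uniform signs $\epsilon_i$ to obtain $M\in K_k$. With $\bar\epsilon_i=\mathbb E[\epsilon_i\mid Y_\Omega]$, the Bayes risk is
$$\sum_i\mathbb E(1-\bar\epsilon_i^2)\sum_jW_{ij}G_{ij}^2 .$$
We have $\mathbb E(1-\bar\epsilon_i^2)\ge\mathbb E(1-|\bar\epsilon_i|)$, which is twice the error probability of the best guess for $\epsilon_i$. Only row $i$ is relevant to that guess, and its two possible means are at most $2\sigma$ apart. The error probability is therefore at least $\Pr(N(0,1)>1)>0.15$. □

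### 4.2 Controlling the noise

Call $X$ *$\kappa$-small* if $\mathcal E(X;S,T)\le\sigma^2\kappa(S,T)$ for every rectangle. The following lemma reduces all three theorems to deterministic statements about $\kappa$-small matrices.

**Lemma 4.1.** *Let $\kappa$ be a penalty of order $2r$, and put $\xi=\max(1,\|Z\|_\kappa/\sigma)$. Then $(\hat M_\kappa-M)/(2\xi)$ lies in $K_{2r}$ and is $\kappa$-small. Moreover, $\Pr(\xi^2>C(1+t))\le e^{-t}$ for $t\ge0$.*

Here and below we use the following form of Warren's theorem [13].

**Theorem 4.2 (Warren).** *Let $f_1,\dots,f_m$ be real polynomials of degree at most $\Delta\ge1$ in $D$ variables, where $m\le\beta D$ and $\beta\ge1$. Then the number of distinct sets $\{a:f_a(x)>0\}$, as $x$ ranges over $\mathbb R^D$, is at most $(4e\Delta\beta)^D$.*

Warren counts sign vectors with no zero entry. The form above follows by subtracting a small positive constant from each polynomial.

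*Proof of Lemma 4.1.* The seminorm $\|\cdot\|_\kappa$ depends only on the entries in $\Omega$. So $H=\hat M_\kappa-M$ satisfies $\|H\|_\kappa\le2\|Z\|_\kappa\le2\sigma\xi$. Since $\operatorname{rank}H\le2r$, we may test $H$ against its own normalized restriction to $\Omega\cap(S\times T)$. This gives $\mathcal E(H;S,T)\le4\sigma^2\xi^2\kappa(S,T)$. Together with $\|H\|_\infty\le2\gamma$, it proves the first claim.

Fix a rectangle and put $D=2r(|S|+|T|)$. The set $\mathcal A(S,T)$ consists of unit vectors in the image of a quadratic map on $\mathbb R^D$. Suppose it contains $P$ points at pairwise distance at least $\delta$, where $0<\delta\le1$.

A random hyperplane through the origin separates two such points with probability at least $\delta/\pi$. Hence some collection of $D+\lceil2\pi\delta^{-1}\log P\rceil$ hyperplanes separates every pair. With $x=(\log P)/D$, Theorem 4.2 gives $e^x\le8e(2+2\pi x/\delta)$. It follows that $\log P\le CD\log(2/\delta)$.

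Dudley's entropy integral [19] now gives
$$\mathbb E\sup_{A\in\mathcal A(S,T)}\langle Z,A\rangle\le C_2\sigma\sqrt D\le C_2\sigma\sqrt{\kappa(S,T)}$$
for an absolute constant $C_2$. By Gaussian concentration, the supremum exceeds $\sigma\sqrt{\kappa(S,T)}\,(C_2+\sqrt{2+2t})$ with probability at most $e^{-(1+t)\kappa(S,T)}\le e^{-t}e^{-\kappa(S,T)}$. Summing over rectangles completes the proof. □

### 4.3 Proof of Theorem 2.2

The theorem follows from Proposition 2.1, Lemma 4.1 and the case $k=2r$ of the next lemma.

**Lemma 4.3.** *Let $W$ be a rank-one weight and $k\ge1$. Put $\Gamma=1$ if $k=1$, and $\Gamma=\max(1,\gamma^2/\sigma^2)$ otherwise. There is a penalty $\kappa_k$ of order $k$ such that every $\kappa_k$-small $H\in K_k$ satisfies*
$$\|H\|_W^2\le Ck^2\log(2k\Gamma)\,\varphi_k .$$

The weights may vary over many scales, so we first locate a core of $H$ from which to draw fingerprints. For a fixed $H$, write
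$$\mu=\|H\|_W^2,\qquad\mu(S,T)=\sum_{i\in S,\,j\in T}W_{ij}H_{ij}^2,$$
and omit the braces around singletons.

**Lemma 4.4.** *Let $W$ be a rank-one weight, and let $H\ne0$ have rank at most $k$. There are a rectangle $S_*\times T_*$ and numbers $\tau_*,\tau_*'>0$ such that $\mu(i,T_*)\ge\tau_*$ for $i\in S_*$, $\mu(S_*,j)\ge\tau'_*$ for $j\in T_*$, and*
$$\sum_{i=1}^{d_1}\min(\mu(i,T_*),\tau_*)\ge\frac{\mu}{64k},\qquad\sum_{j=1}^{d_2}\min(\mu(S_*,j),\tau'_*)\ge\frac\mu{64k}.$$

*Proof of Lemma 4.3.* By homogeneity, assume that $\sigma=1$ and that $p,q$ are probability vectors. Write $\varphi=\varphi_k$ and $\Lambda=C_1k\log(2k\Gamma)$. The absolute constant $C_1$ is chosen in Step 6, and is large enough that $\Lambda\ge2^{10}$.

Call $H\in K_k$ *heavy* if
$$\theta:=\frac{\mu}{2^{10}k}\ge\Lambda\varphi .$$
We must find a penalty for which no heavy matrix is small. Steps 1–3 attach to each heavy $H$ a rectangle on which it has large energy. Steps 4 and 5 show that few rectangles arise in this way.

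**Step 1: the core.** Fix a heavy $H$ and apply Lemma 4.4. For every row $i$ put
$$m_i=\mu(i,T_*),\qquad e_i=\mathcal E(H;i,T_*).$$
Then $F:=\sum_i\min(m_i,\tau_*)\ge16\theta$.

**Step 2: fingerprints.** Any finite set of vectors spanning at most $k$ dimensions has a subset of at most $k$ vectors that generates all of them with coefficients in $[-1,1]$. Indeed, take a basis of maximal volume and use Cramer's rule. Applying this to the columns of $H$ gives
$$H_{ij}=\langle u_i,v_j\rangle,\qquad u_i\in[-\gamma,\gamma]^k,\quad v_j\in[-1,1]^k .$$

For each integer $\ell\ge0$, split $T_*$ into $\lceil|T_*|/(k2^\ell)\rceil$ groups of size at most $k2^\ell$. Apply the same fact to the vectors $\sqrt{q_j}\,v_j$ in each group. The selected columns form the fingerprint $J_\ell\subset T_*$. We have $|J_\ell|\le2^{-\ell}|T_*|+k$, and Cauchy–Schwarz gives
$$\sum_{j\in T_*}q_jv_jv_j^T\preceq k^22^\ell B_\ell,\qquad\text{where }B_\ell:=\sum_{j\in J_\ell}q_jv_jv_j^T. \tag{1}$$

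The following score measures how much weight row $i$ could hide on the fingerprint:
$$b_{i,\ell}:=p_i\operatorname{tr}(B_\ell A_{i,\ell}^{-1}),\qquad A_{i,\ell}:=\frac k{\gamma^2}I+\sum_{j\in J_\ell\cap\Omega_i}v_jv_j^T .$$
It has two properties:
$$\sum_ib_{i,\ell}\le k\varphi,\qquad m_i\le k^22^\ell(k^2+e_i)\,b_{i,\ell}. \tag{2}$$

For the first, choose $x_i$ to maximize $x^TB_\ell x$ subject to $x^TA_{i,\ell}x=1$. Then $p_ix_i^TB_\ell x_i\ge b_{i,\ell}/k$. The matrix with entries $\langle x_i,v_j\rangle$ for $j\in J_\ell$, and zero elsewhere, has quiet rows. It lies in $K_k$ because $\langle x_i,v_j\rangle^2\le k\|x_i\|^2\le\gamma^2$. Its squared $W$-norm $\sum_ip_ix_i^TB_\ell x_i$ is therefore at most $\varphi$.

The second property follows from (1), together with $p_iu_i^TB_\ell u_i\le b_{i,\ell}\,u_i^TA_{i,\ell}u_i$ and $u_i^TA_{i,\ell}u_i\le k^2+e_i$.

**Step 3: a random threshold.** For $\tau\in\{\tau_*,\tau_*/2,\tau_*/4,\dots\}$, let $S(\tau)=\{i:m_i\ge\tau\}$. This set contains $S_*$. We claim that for some such $\tau$, the set $S=S(\tau)$ has the following properties.

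- **(a)** $\tau\ge\theta/|S|^2$.
- **(b)** At least half of the rows $i\in S$ have $e_i>\Lambda$.
- **(c)** $\#\{i:b_{i,\ell}\ge\tau/x\}\le4k2^\ell x^2|S|$ for all $\ell\ge0$ and all real $x\ge1$.

Choose $\tau$ at random, with probability proportional to $\tau|S(\tau)|$. Summing a geometric series for each row shows that the normalizing constant is finite and at least $F$. In the same way, for any numbers $z_i\ge0$,
$$\mathbb E\,\frac{\#\{i:z_i\ge\tau\}}{|S(\tau)|}\le\frac2F\sum_iz_i. \tag{3}$$

If (a) fails, then $\tau<\theta$ and $\tau|S(\tau)|<\sqrt{\theta\tau}$. This has probability at most $3.5\,\theta/F<1/4$.

For (b), let $Q=\{i:e_i\le\Lambda\}$. The restriction of $H/\sqrt\Lambda$ to $Q\times T_*$ is quiet, so $\sum_{i\in Q}m_i\le\Lambda\varphi$. Apply (3) with $z_i=m_i$ on $Q$ and $z_i=0$ elsewhere. By Markov's inequality, (b) fails with probability at most $4\Lambda\varphi/F\le1/4$.

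For (c), let $a\ge0$ be an integer and apply (3) with $z_i=2^ab_{i,\ell}$. By (2), the event $\#\{i:b_{i,\ell}\ge2^{-a}\tau\}>k2^\ell4^a|S(\tau)|$ has probability at most $2^{1-a-\ell}\varphi/F$. The sum over $a$ and $\ell$ is $8\varphi/F<1/4$. If none of these events occurs, we get (c) by rounding $x$ up to a power of two. The claim follows.

Now repeat Steps 1–3 with rows and columns exchanged, using the same core. This gives fingerprints inside $S_*$, a threshold $\tau'$, and a set $T\supset T_*$. Attach the rectangle $S\times T$ to $H$, and give it the *type* $(n,N)$, where
$$n=|S|+|T|,\qquad N=\lceil\mathcal E(H;S,T)\rceil .$$
By (b) and its transpose, $N\ge\Lambda\max(|S|,|T|)/2$. Thus
$$\omega:=N/n\ge\Lambda/4. \tag{4}$$

**Step 4: initial containers.** We claim that, for each $N$, there is a list of at most $N^{10}$ pairs $(\mathcal C,\mathcal C')$, with $|\mathcal C|,|\mathcal C'|\le\Gamma N^5$, such that every rectangle of type $(n,N)$ lies in some $\mathcal C\times\mathcal C'$. The list does not depend on $H$.

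Put $c_{ij}=\min(\gamma^2,1)$ on $\Omega$ and $c_{ij}=\gamma^2$ off $\Omega$. A matrix with entries $\sqrt{c_{ij}}$ in a single row or column, and zero elsewhere, is quiet. Hence
$$\sum_jW_{ij}c_{ij}\le\varphi,\qquad\sum_iW_{ij}c_{ij}\le\varphi,\qquad\max(p_i,q_j)\min(\gamma^2,1)\le\varphi. \tag{5}$$

Suppose first that $k\ge2$. For $i\in S$, property (a) and (5) give
$$\varphi/N^2\le\tau\le m_i\le p_i\gamma^2q(T_*)\le p_i\Gamma N\varphi .$$
So $S$ lies in the set $\{i:p_i\ge1/(\Gamma N^3)\}$, which has at most $\Gamma N^3$ elements. The same holds for $T$, and one pair suffices.

Suppose now that $k=1$. The matrix $(W_{ij}H_{ij}^2)$ has rank one. For $(i,j)\in S\times T$ we therefore have
$$W_{ij}H_{ij}^2=\frac{\mu(i,T_*)\,\mu(S_*,j)}{\mu(S_*,T_*)}\ge\frac{\tau\tau'}\mu\ge\frac{\theta}{2^{10}N^4}\ge\frac\varphi{N^4}.$$
Also $H_{ij}^2\le Nc_{ij}$ on $S\times T$. So every position in $S\times T$ is *large*, meaning that $W_{ij}c_{ij}\ge\varphi/N^5$.

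By (5), each row and each column has at most $N^5$ large positions. Also by (5), a large position in $\Omega$ has $p_i,q_j\ge N^{-5}$, so there are at most $N^{10}$ of these. The rectangle has positive energy, so it contains one of them, say $(i_0,j_0)$. Let $\mathcal C$ consist of the rows that are large in column $j_0$, and $\mathcal C'$ of the columns that are large in row $i_0$. This proves the claim.

**Step 5: shrinking the containers.** Fix a type $(n,N)$, and put $\zeta=2k\Gamma\omega$, so that $\zeta\ge4k$. We show that the number of rectangles of this type is at most
$$\exp(C_0\,kn\log\zeta), \tag{6}$$
where $C_0$ is an absolute constant that does not depend on $C_1$.

Let $n_\ell=2^{-\ell}n$, and let $L$ be the least $\ell\ge0$ with $n_\ell\le k$. For $0\le\ell\le L$ we have $n_\ell\ge1/2$ and $|J_\ell|\le3n_\ell$. For $\ell=0$ this holds because $J_0\subset T$, and for $\ell\ge1$ because $n_\ell>k/2$.

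Let $(\mathcal C_{L+1},\mathcal C'_{L+1})$ be the pair from Step 4. For $\ell=L,L-1,\dots,0$, define
$$X_\ell=\{i\in S:e_i>2^\ell\omega\},\qquad\mathcal C_\ell=X_\ell\cup\{i\in\mathcal C_{\ell+1}:\ b_{i,\ell}>\tau/(2^\ell\zeta)^4\},$$
and define $\mathcal C'_\ell$ symmetrically. Since $\sum_{i\in S}e_i\le N$, we have $|X_\ell|\le n_\ell$. For $i\in S\setminus X_\ell$, (2) gives
$$\tau\le m_i\le2k^44^\ell\omega\,b_{i,\ell}<(2^\ell\zeta)^4b_{i,\ell}.$$
By induction, $S\subset\mathcal C_\ell\subset\mathcal C_{\ell+1}$, and likewise $T\subset\mathcal C'_\ell\subset\mathcal C'_{\ell+1}$. The sizes satisfy
$$|\mathcal C_\ell|,\ |\mathcal C'_\ell|\le n(2^\ell\zeta)^{10}\qquad(0\le\ell\le L+1). \tag{7}$$
For $\ell\le L$, this follows from (c) with $x=(2^\ell\zeta)^4$. For $\ell=L+1$, it follows from Step 4 and $N\le\omega k2^L$.

We now count the possibilities for $\mathcal C_\ell$, as $H$ varies, given $(\mathcal C_{\ell+1},\mathcal C'_{\ell+1})$. By (7), both given sets have size at most $\beta n_\ell$, where $\beta=(2^{\ell+1}\zeta)^{11}$. A set of size at most $\beta s$ has at most $(e\beta)^s$ subsets of size at most $s$. So there are at most $(e\beta)^{4n_\ell}$ choices for the pair $J_\ell\subset\mathcal C'_{\ell+1}$, $X_\ell\subset\mathcal C_{\ell+1}$.

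Once $J_\ell$ is fixed, the condition $b_{i,\ell}>y$ reads
$$p_i\operatorname{tr}(B_\ell\operatorname{adj}A_{i,\ell})-y\det A_{i,\ell}>0 .$$
The left side is a polynomial of degree at most $3k$ in the variables $y$ and $(v_j)_{j\in J_\ell}$, and its coefficients do not depend on $H$. There are at most $D=\lfloor5kn_\ell\rfloor$ variables. There is one polynomial for each $i\in\mathcal C_{\ell+1}$, so at most $\beta D$ in all. By Theorem 4.2, they cut out at most $(12ek\beta)^{5kn_\ell}$ subsets of $\mathcal C_{\ell+1}$.

The same count applies to $\mathcal C'_\ell$. Level $\ell$ thus contributes at most $Ckn\,2^{-\ell}(\ell+1)\log\zeta$ to the logarithm of the number of possibilities. These terms sum to at most $Ckn\log\zeta$. The initial pair contributes $10\log N\le20n\log\zeta$. Finally, by (7), there are at most $(e\zeta^{10})^{2n}$ choices of $S\subset\mathcal C_0$ and $T\subset\mathcal C'_0$. This proves (6).

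**Step 6: the penalty.** The function $\omega^{-1}\log(2k\Gamma\omega)$ decreases for $\omega\ge2$, and $2k\Gamma\Lambda\le C_1(2k\Gamma)^3$. So (4) gives
$$C_0kn\log\zeta=C_0kN\,\frac{\log(2k\Gamma\omega)}\omega\le\frac{4C_0(3+\log_2C_1)}{C_1}\,N\le\frac N8,$$
provided $C_1$ is large enough. Since $n\le N$, at most $Ne^{N/8}$ rectangles arise with a given $N$. By (4), only $N\ge2^9$ can occur.

Set $\kappa_k(S,T)=N/2$, using the least $N$ with which $S\times T$ arises. Set $\kappa_k(S,T)=\infty$ if it never arises. By (4), $\kappa_k(S,T)\ge\Lambda n/8\ge kn$. Moreover,
$$\sum_{S,T}e^{-\kappa_k(S,T)}\le\sum_{N\ge2^9}Ne^{-3N/8}\le1 .$$
Hence $\kappa_k$ is a penalty of order $k$.

A heavy $H$ has $\mathcal E(H;S,T)>N-1\ge\kappa_k(S,T)$ on its own rectangle, so it is not $\kappa_k$-small. Every $\kappa_k$-small $H\in K_k$ therefore satisfies $\|H\|_W^2<2^{10}k\Lambda\varphi$. □

*Proof of Lemma 4.4.* For $\tau,\tau'\ge0$, let
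$$\Phi(\tau,\tau')=\max_{S,T}\big(\mu(S,T)-\tau|S|-\tau'|T|\big),$$
where empty sets are allowed. This function is continuous and nonincreasing in each argument. It equals $\mu$ at the origin, and it vanishes when either argument is at least $\mu$.

Put $\delta=\mu/(32k)$. Starting at the origin, perform $8k$ rounds. In each round, first raise $\tau$ until $\Phi$ has dropped by $\delta$, then raise $\tau'$ until it has dropped by $\delta$ again. Throughout, $\Phi\ge\mu/2$, so maximizing sets are nonempty.

We can choose the maximizers at successive points to be nested. Indeed,
$$\mu(S\cup\tilde S,T\cup\tilde T)+\mu(S\cap\tilde S,T\cap\tilde T)\ge\mu(S,T)+\mu(\tilde S,\tilde T).$$
It follows that if $(S,T)$ is a maximizer at one point and $(\tilde S,\tilde T)$ is a maximizer at a coordinatewise larger point, then their intersection is also a maximizer at the larger point.

Let $(S_a,T_a)$ and $(\tau_a,\tau'_a)$ be the maximizer and the thresholds after round $a$, with $a=0$ denoting the start. Deleting a row or column cannot improve a maximizer. Hence $\mu(i,T_a)\ge\tau_a$ for $i\in S_a$, and $\mu(S_a,j)\ge\tau_a'$ for $j\in T_a$.

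After $\tau$ is raised in round $a$, one candidate pair is obtained from $(S_{a-1},T_{a-1})$ by deleting the rows with $\mu(i,T_{a-1})<\tau_a$. Comparing with this candidate bounds the drop in $\Phi$:
$$\delta\le\sum_{i\in S_{a-1}}\min(\mu(i,T_{a-1}),\tau_a).$$
Replace $T_{a-1}$ by $T_a$ in this sum. The terms with $i\in S_a$ do not change. The other terms lose at most
$$\Delta_a:=\mu(S_{a-1}\setminus S_a,\ T_{a-1}\setminus T_a)$$
in total. Therefore $\sum_i\min(\mu(i,T_a),\tau_a)\ge\delta-\Delta_a$. The same argument gives $\sum_j\min(\mu(S_a,j),\tau'_a)\ge\delta-\Delta_a$, since the maximizer in the middle of the round is contained in $(S_{a-1},T_{a-1})$.

The blocks defining the numbers $\Delta_a$ have disjoint sets of rows and disjoint sets of columns. The nuclear norms of such blocks sum to at most the nuclear norm of the whole matrix. Since $W^{(1/2)}\circ H$ has rank at most $k$,
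$$\sum_{a=1}^{8k}\sqrt{\Delta_a}\le\|W^{(1/2)}\circ H\|_*\le\sqrt{k\mu}.$$
Some round thus has $\Delta_a\le\mu/(64k)$. Its maximizer and thresholds satisfy the lemma. □

### 4.4 Proof of Theorem 2.3 and Corollary 2.4

We need two more lemmas. The first is a weighted, quantitative relative of the homogeneous-rectangle theorems of Alon, Pach, Pinchasi, Radoičić and Sharir [20].

**Lemma 4.5.** *Let $W$ be a rank-one weight and $\operatorname{rank}H\le k$. There is a matrix $G$ of rank at most one with $|G_{ij}|\le|H_{ij}|$ for all $i,j$ and $\|G\|_W^2\ge C^{-k}\|H\|_W^2$.*

**Lemma 4.6.** *For every rank-one weight, $\varphi_1\le4\rho$.*

The lower bound in Theorem 2.3 follows from Proposition 2.1 and $\rho\le\varphi_1\le\varphi_r$.

For the upper bound, take $\kappa=2r\kappa_1$, with $\kappa_1$ from Lemma 4.3. This is a penalty of order $2r$. Apply Lemma 4.5 to the $\kappa$-small matrix $H=(\hat M_\kappa-M)/(2\xi)$ of Lemma 4.1. The resulting matrix $G/\sqrt{2r}$ lies in $K_1$ and is $\kappa_1$-small. Lemmas 4.3 and 4.6 give $\|G\|_W^2\le Cr\rho$. Hence $\|\hat M_\kappa-M\|_W^2\le C^r\xi^2\rho$, and the tail bound on $\xi$ completes the proof. □

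*Proof of Lemma 4.5.* We may assume that $H$ has rank exactly $k\ge1$. The singular value decomposition of $W^{(1/2)}\circ H$ gives $H_{ij}=\langle u_i,v_j\rangle$, with
$$\sum_ip_i\|u_i\|^2=\mu:=\|H\|_W^2,\qquad\sum_jq_j\|v_j\|^2=k .$$
Discard the zero vectors. Define probability measures $P_i=p_i\|u_i\|^2/\mu$ and $Q_j=q_j\|v_j\|^2/k$, and put $A_{ij}=H_{ij}/(\|u_i\|\|v_j\|)$. Then $A$ has rank at most $k$, $\|A\|_\infty\le1$, and $\sum P_iQ_jA_{ij}^2=1/k$.

Let $\delta=1/(4k^233^k)$. We claim that $|A_{ij}|\ge2^{-k-1}$ throughout some rectangle with $P(S),Q(T)\ge\delta$. Suppose not, and consider a rectangle on which $|A_{ij}|\le a$, where $a\ge2^{1-k}$.

The rows of this submatrix lie in an $\ell_\infty$-ball of radius $a$ in a space of dimension at most $k$. By the volume bound for nets, they split into at most $33^k$ classes of $\ell_\infty$-diameter at most $a/8$. So do the columns. Delete every class of measure less than $\delta$.

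On the product of two surviving classes, $A$ varies by at most $a/4$. An entry with $|A_{ij}|>a/2$ would thus give a rectangle of the kind we excluded. So $|A_{ij}|\le a/2$ on what survives.

Do this $k$ times, starting from $a=1$. We delete measure at most $k33^k\delta=1/(4k)$ on each side. Hence $1/k\le4^{-k}+1/(2k)$, which is false. This proves the claim.

Put $G_{ij}=2^{-k-1}\|u_i\|\|v_j\|$ on the rectangle from the claim, and zero elsewhere. Then $|G_{ij}|\le|H_{ij}|$ and $\|G\|_W^2\ge4^{-k-1}\delta^2k\mu$. □

*Proof of Lemma 4.6.* Let $G\in K_1$ be nonzero, say with quiet rows. Write $G_{ij}^2=x_iy_j$ with $x_i,y_j\ge0$ and $\max_jy_j=1$. Put $D_i=\sum_{j\in\Omega_i}y_j$ and $f(D)=(\gamma^{-2}+\sigma^{-2}D)^{-1}$. The function $f$ is convex and decreasing, and
$$f(D)\le\min(\gamma^2,\sigma^2/D)\le2f(D).$$
In particular, $x_i\le2f(D_i)$.

Form a random set $T$ by including each $j$ independently with probability $y_j$. Conditioning on $j\in T$ and using Jensen's inequality, we get
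$$\rho\ge\mathbb E\Big[q(T)\sum_ip_if(|\Omega_i\cap T|)\Big]\ge\sum_{i,j}p_iq_jy_j\,f\big(D_i+(\mathbf 1_\Omega)_{ij}\big).$$
If $\gamma\le\sigma$, then $f(D+1)\ge f(D)/2$, so $\|G\|_W^2\le4\rho$.

If $\gamma>\sigma$, the same display shows that the unobserved entries contribute at most $2\rho$ to $\|G\|_W^2$. The observed entries contribute at most $\sigma^2\max_jq_j\sum_ip_i$. This is at most $\rho$, as we see by taking $T$ to be a single column. □

*Proof of Corollary 2.4.* An unobserved rectangle gives $\rho\ge\gamma^2h$. A single row or column gives $\rho\ge\min(\gamma^2,\sigma^2)\eta$.

For the upper bound, fix $T$ and a real number $\Delta\ge1$. Put $D_i=|\Omega_i\cap T|$ and $S=\{i:D_i\le\Delta\}$. Keep each column of $T$ independently with probability $1/(2\Delta)$, and keep the rows of $S$ that have no observation in the kept columns. The kept rows and columns contain no observed position.

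Each unobserved position of $S\times T$ is kept with probability at least $1/(4\Delta)$. These positions therefore have total weight at most $4\Delta h$. The observed positions of $S\times T$ have total weight at most $\Delta\eta$. Hence $p(S)q(T)\le\min(1,\varepsilon\Delta)$, and
$$q(T)\sum_{i:\,D_i\ge1}\frac{p_i}{D_i}\le\int_1^\infty\frac{\min(1,\varepsilon\Delta)}{\Delta^2}\,d\Delta=\varepsilon\log\frac e\varepsilon .$$
The rows with $D_i=0$ contribute at most $\gamma^2h$. By symmetry, $\rho\le\gamma^2h+\sigma^2\varepsilon\log(e/\varepsilon)$, and Theorem 2.3 applies. □

### 4.5 Proof of Theorem 2.5

Put $\beta=2r+2\log d$. There are at most $d^n$ rectangles with $|S|+|T|=n$, so $\kappa$ is a penalty of order $2r$. Let $H\in K_{2r}$ be $\kappa$-small. We cover $H$ by quiet pieces, using the peeling procedure of Barenboim and Elkin [21].

Start with all rows and columns. In each round, remove every row and every column whose energy within the current submatrix is at most $4\sigma^2\beta$. If $n$ rows and columns are present, their energies sum to at most $2\sigma^2\beta n$. So fewer than $n/2$ survive, and there are at most $1+\log_2d$ rounds.

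Each round defines two pieces: the removed rows against the current columns, and the current rows against the removed columns. These pieces cover every position of the matrix. The restriction of $H/(2\sqrt\beta)$ to any piece is quiet and lies in $K_{2r}$. Hence, for every weight $W$,
$$\|H\|_W^2\le8\beta(1+\log_2d)\,\varphi_{2r}(W).$$
The theorem now follows from Lemma 4.1. □
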